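# A Square-Root Law for Divide-and-Conquer Estimation of the Matérn Microergodic Parameter from Random Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer methods for kriging split $n$ observations of one spatial field into $k$ subsets of size $m$. We determine how accurately such methods can estimate the microergodic parameter of a Matérn field of known smoothness $\nu$ on $[0,1]^d$, $d\le 3$. Suppose that the locations are uniform, the partition is random and $m$ exceeds a constant. Then the best average of arbitrary subset statistics has the risk of a full analysis of only $m\sqrt k$ observations. This holds for every $k$ up to constants, except for a gap of $\log k$ when there is no nugget and $\nu\ge1$. The lower bound covers every Wasserstein barycenter of subset posteriors. The same law governs arbitrary combination rules with any number of communication rounds, within an explicit range of bit budgets and, if there is a nugget, for sufficiently large subsets. Without a nugget and for large $k$, the full data rate costs at least order $n$ bits. We also give geometric information bounds for arbitrary partitions.

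## 1. Introduction

Kriging requires a covariance function, and in large spatial data sets estimating it is expensive. The Distributed Kriging (DISK) method of Guhaniyogi, Li, Savitsky and Srivastava (2017) reduces the cost in three steps. It allocates the locations at random to $k$ subsets, fits the model on each subset with a powered likelihood, and takes the Wasserstein barycenter of the results. Their risk bounds concern the spatial surface when the covariance is known. In their Section 3.5 they conjecture that DISK also reproduces the full data posterior of the Matérn range or microergodic parameter.

The underlying question is how much information about the covariance survives when the data are divided. All subsets observe the same realization of the field, so their information need not add up. A useful answer should not depend on the prior, the power of the likelihood or a particular combination rule.

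We make three contributions. The first is an information inequality for mean-zero Gaussian models with one covariance parameter (Theorem 3.1). An average of subset statistics can use only the projection of the score onto sums of functions of single subsets. Any other method obeys the same bound up to a term controlled by the number of bits it exchanges.

The second is geometric (Theorem 3.2). For a Matérn field, the projected information is at most a constant times one plus the number of dyadic boxes that contain two locations of the same subset. This holds for all distinct locations and every partition.

The third is the square-root law (Theorem 3.3). Under random allocation, a box must hold about $\sqrt k$ locations before two of them share a subset, as in the birthday problem. The effective sample size is therefore at most $n/\sqrt k=m\sqrt k$. For uniform locations, with known range or $d\le3$, we attain this bound with one number per subset, losing a factor $\log k$ only when there is no nugget and $\nu\ge1$. The law holds for all $k$ among averages, and for limited budgets among all methods.

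### 1.1 Relation to Existing Work on Distributed and Fixed-Domain Inference

Theory for distributed Gaussian process (GP) regression has concentrated on the surface (Szabó and van Zanten, 2019; Hadji, Hesselink and Szabó, 2022; Szabó, Hadji and van der Vaart, 2023). Fixed-domain theory for covariance parameters treats the undivided sample. The squared error for the microergodic parameter is of order $n^{-1}$ without a nugget (Kaufman and Shaby, 2013; Li, 2022). On grids it is of order $n^{-d/(2\nu+d)}$ with a nugget (Chen, Simpson and Ying, 2000; Tang, Zhang and Banerjee, 2021). See also Li, Sun and Zhu (2022) and Simas and Wallin (2026). We know of no earlier minimax result for distributed estimation of this parameter.

The projected score is familiar from composite likelihood (Lindsay, 1988). Its role under limited communication was identified for i.i.d. discrete sources in the zero-rate limit (Amari, 1989; Han and Amari, 1998). The closest finite-sample result is the two-party correlation bound of Hadar, Liu, Polyanskiy and Shayevitz (2019), from whom we borrow the device of conditioning on a common Gaussian component. Theorem 3.1 extends their Fisher information bound to many parties and general covariances. Its proof bounds a conditional variance on product sets, an approach related to Vidick (2012).

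A $\sqrt k$ loss also occurs in distributed signal detection in white noise (Szabó, Vuursteen and van Zanten, 2023), which is the closest precedent for our result with a nugget. There the loss comes from independent noise on the machines. Without a nugget there is no such noise, and the loss comes from the geometry of the partition.

Section 2 describes the model. Section 3 defines the distributed methods and states the results. Section 4 compares three partitions, and Section 5 lists what remains open. All proofs are in the supplementary material.

## 2. Covariance inference in GP-based spatial models

At distinct locations $s_1,\dots,s_n$ in $\mathcal D=[0,1]^d$ we observe
$$y(s)=w(s)+\epsilon(s),\qquad w\sim \mathrm{GP}(0,\theta K_\phi),\qquad K_\phi(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}\phi^{-2\nu}(\phi|x|)^\nu\mathcal K_\nu(\phi|x|).$$
The errors are i.i.d. $N(0,\tau^2)$ and independent of $w$, and $\mathcal K_\nu$ is the modified Bessel function. If $\sigma^2$ is the variance of $w$, then $\theta=\sigma^2\phi^{2\nu}$ is the microergodic parameter. For $d\le3$ it can be estimated consistently, whereas $\sigma^2$ and $\phi$ cannot be separated (Zhang, 2004). We take $\theta\in[1,2]$.

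**A.1 (Covariance model)** The values $\nu>0$ and $\tau^2\ge0$ are fixed and known, and $\phi=\phi(\theta)$ is a known positive $C^1$ function.

Constant $\phi$ gives the model with known range. The choice $\phi=(\theta/\sigma^2)^{1/(2\nu)}$ gives the model with known variance and unknown range. Lower bounds under A.1 persist when more parameters are unknown.

Write $y\sim N(0,\Sigma_\theta)$ for the data and $\dot\Sigma_\theta$ for the derivative in $\theta$. For a symmetric matrix $F$ put
$$\|F\|_\theta^2=\tfrac12\operatorname{tr}(\Sigma_\theta^{-1}F\Sigma_\theta^{-1}F).$$
The full data Fisher information is $\|\dot\Sigma_\theta\|_\theta^2$. Define
$$J(x)=x\quad\text{if }\tau^2=0,\qquad J(x)=x^{d/(2\nu+d)}\quad\text{if }\tau^2>0.$$
Let $\mathcal P$ be the space of polynomials of degree less than $\nu+d/2$, and let $r=\dim\mathcal P$. Positive constants $c,C$ depend only on $d,\nu,\tau^2$ and $\phi(\cdot)$ unless stated otherwise.

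## 3. Distributed inference for the covariance

### 3.1 First step: partitioning the locations

The locations are divided into $k$ disjoint subsets with response vectors $y_1,\dots,y_k$. Matrices are divided into blocks accordingly. A symmetric matrix is *hollow* if its diagonal blocks are zero.

A *box of level* $l\ge0$ is a cube $2^{-l}(z+[-2,2]^d)$, $z\in\mathbb Z^d$, that meets $\mathcal D$. There are at most $C2^{ld}$ such boxes, and each point lies in at most $5^d$ of them. Two numbers describe a partition:

- $N$ is the number of boxes, over all levels, that contain two locations of the same subset.
- $N'$ is the largest number of axis-parallel cubes in $\mathcal D$ with disjoint interiors, each containing at least $r+1$ locations of a single subset.

### 3.2 Second step: computation and communication by the subsets

Every subset may know all $n$ locations, but it sees only its own responses. In an *$L$-bit protocol* the subsets write at most $L$ bits in total on a common board. Each bit is a function of the writer's responses, the earlier bits, the locations and a shared random seed. The last three also determine who writes next and when to stop. The output is any function of the transcript $T$, the locations and the seed.

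Any rule that combines finitely many subset posterior draws stored at finite precision is such a protocol. So is an iterative distributed sampler.

### 3.3 Third step: combining the subset results

An *averaging estimator* has the form $\hat\theta=k^{-1}\sum_jg_j(y_j)$. The functions $g_j$ are square integrable under every $\theta$ and may depend on all locations. They are otherwise arbitrary.

The Wasserstein barycenter of distributions on the line averages their quantile functions, so its mean is the average of their means. The Bayes $L_2$-risk $\mathbb E\int(t-\theta)^2\Pi(dt)$ of a pseudo posterior $\Pi$ is at least the mean squared error of its mean. Lower bounds for averaging estimators therefore apply to DISK with any prior and any power of the likelihood, provided the subset posterior means are square integrable.

Define the *additive information*
$$I^*_\theta=\min_{R\text{ hollow}}\|\dot\Sigma_\theta-R\|_\theta^2=\max_{A}\frac{\{\operatorname{tr}(A\dot\Sigma_\theta)\}^2}{2\operatorname{tr}(A\Sigma_\theta A\Sigma_\theta)},\tag{1}$$
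where $A$ ranges over nonzero symmetric block-diagonal matrices. The two expressions agree because the matrices $\Sigma_\theta A\Sigma_\theta$ span the orthogonal complement of the hollow matrices. Let
$$\bar R(\hat\theta)=\int_1^2\mathbb E_\theta(\hat\theta-\theta)^2p(\theta)\,d\theta,\qquad p(\theta)=2\sin^2(\pi\theta),$$
which is at most the maximal risk.

**Theorem 3.1.** *Let $y\sim N(0,\Sigma_\theta)$, where $\Sigma_\theta$ is any positive definite $C^1$ family on $[1,2]$.*

*(i) Every averaging estimator satisfies $\bar R(\hat\theta)\ge(40+\sup_\theta I^*_\theta)^{-1}$. If $\Sigma_\theta=\theta\Sigma_1$, some averaging estimator is a quadratic form, is unbiased and has variance $1/I^*_\theta$ for every $\theta$.*

*(ii) Suppose that $\dot\Sigma_\theta=F+D^{1/2}WD^{1/2}$, where $D$ is diagonal, $0\preceq D\preceq\Sigma_\theta$, and $W$ is hollow with block rows $W_1,\dots,W_k$. Then the Fisher information of the transcript of any $L$-bit protocol, given the seed, satisfies*
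$$I_\theta(T)^{1/2}\le\|F\|_\theta+(2L\log2)^{1/2}\max_j\|W_j\|_{\rm op}.$$
*The output satisfies $\bar R(\hat\theta)\ge\{40+\sup_\theta I_\theta(T)\}^{-1}$.*

### 3.4 Bayes $L_2$-risk: optimal rates and the effect of $k$

We first bound the additive information for a given partition.

**Theorem 3.2.** *Under A.1, for any distinct locations and any partition:*

*(i) $I^*_\theta\le C(1+N)$.*

*(ii) If $\tau^2=0$ and $\phi$ is constant, then $I^*_\theta\ge cN'$.*

*(iii) Suppose that all subsets have size $m$, all locations are at least $c_0n^{-1/d}$ apart, and locations in the same subset are at least $c_0m^{-1/d}$ apart. Then averaging estimators have $\bar R\ge c/m$, and $L$-bit protocols have $\bar R\ge c/(m+Lk^{1+4\nu/d})$. Here $c$ also depends on $c_0\in(0,1]$.*

For random partitions we use the following assumptions. A.3 is needed only for upper bounds on the risk, and A.4 only for lower bounds on protocols.

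**A.2 (Random partition)** The locations are i.i.d. uniform on $\mathcal D$. They are allocated, independently of their values and of the responses, to $k$ subsets of size $m\ge2r+2$.

**A.3 (Range)** Either $\phi$ is constant or $d\le3$.

**A.4 (Subset size with a nugget)** If $\tau^2>0$, then $m\ge J(n)\log n$.

Let $\mathcal R_{\rm avg}$ and $\mathcal R_L$ be the infima of $\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2$ over averaging estimators and over $L$-bit protocols. The expectation now includes the locations. Put $\ell_k=\log(ek)$ if $\tau^2=0$ and $\nu\ge1$, and $\ell_k=1$ otherwise.

**Theorem 3.3 (Square-root law).** *Under A.1–A.3, for every $k\ge1$,*
$$\frac{c}{J(m\sqrt k)}\le\mathcal R_{\rm avg}\le\frac{C\,\ell_k}{J(m\sqrt k)}.$$
*If A.4 also holds, then $\mathcal R_L$ satisfies the same two bounds whenever $k\lceil2\log_2(2n)\rceil\le L\le L_*$, where*
$$L_*=m\{k\log(ek)\}^{-4\nu/d}\quad\text{if }\tau^2=0,\qquad L_*=J(m\sqrt k)\quad\text{if }\tau^2>0.$$

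The case $k=1$ shows that the full data minimax risk is of order $1/J(n)$. Thus averaging loses the full data rate whenever $k\to\infty$, however slowly. Without a nugget, the range of budgets is nonempty for large $m$ if $k\le m^a$ with $a<d/(d+4\nu)$.

When $\ell_k=1$, an explicit estimator is rate optimal. Let $\psi$ be smooth, supported in $(0,1)^d$, of unit $L_2$ norm and orthogonal to $\mathcal P$. Divide $\mathcal D$ into $M\asymp J(m\sqrt k)$ equal cubes, and let $\psi_z$ be the $L_2$-normalized copy of $\psi$ on cube $z$. Put $\kappa(s,s')=\sum_z\psi_z(s)\psi_z(s')$, and let $v$ be the variance of $\int w\psi_z$ at $\theta=1$. The estimator is
$$\hat\theta=\frac1k\sum_{j=1}^k\frac{1}{Mv\,m(m-1)}\sum_{a\ne b\text{ in subset }j}\kappa(s_a,s_b)\,\rho\{y(s_a),y(s_b)\},\tag{2}$$
where $\rho(y,y')=yy'$ if $\tau^2>0$ and $\rho(y,y')=-(y-y')^2/2$ if $\tau^2=0$. It inverts no matrix, and each subset needs only its own locations. In the remaining case we use the estimator of Theorem 3.1(i), whose weights depend on all locations.

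The next result covers larger budgets.

**Theorem 3.4.** *Under A.1, A.2 and A.4, for all $L\ge0$ and $1\le u\le\sqrt k$,*
$$\frac1{\mathcal R_L}\le C\begin{cases}n/u+Lu\{u^2\log(eu)\}^{4\nu/d},&\tau^2=0,\\ J(n/u)+Lu^2/k,&\tau^2>0.\end{cases}\tag{3}$$
*Hence for every $C_1$ there are $k_0$ and $c_1>0$ with the following property. If $k\ge k_0$ and $\mathcal R_L\le C_1/J(n)$, then $L\ge c_1n$ when $\tau^2=0$, and $L\ge c_1kJ(n)$ when $\tau^2>0$.*

Without a nugget, learning this one number at the full data rate therefore requires communication proportional to the size of the data.

### 3.5 Consequences for the spatial range

The obstruction also holds for convergence in probability at fixed parameter values.

**Corollary 3.5.** *Assume A.1, A.2 and $\tau^2=0$. For every $C_1>0$ there is $k_0$ such that, if $k\ge k_0$ is fixed, no sequence of protocols with $L=o(m)$ satisfies*
$$\limsup_{m\to\infty}\mathbb P_\theta(|\hat\theta-\theta|>C_1n^{-1/2})\le1/10\quad\text{for every }\theta\in[1,2].$$

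Guhaniyogi et al. (2017) take $\tau^2=0$, known $\sigma^2$ and a compactly supported prior on $\phi$. They conjecture Bernstein–von Mises limits for the DISK and full data posteriors, with Wasserstein distance $o_P(m^{-1/2})$ between the two. Read this with $k$ fixed and with the full posterior centred at the maximum likelihood estimator. The DISK median would then have the same $\sqrt n$ limit law as that estimator, which does not depend on $k$. But the median is an average of $k$ bounded numbers, so $O(k\log n)$ bits determine it within $1/n$. By Corollary 3.5, this reading of the conjecture fails for all large $k$.

## 4. Examples

Take $\tau^2=0$, constant $\phi$ and $\nu<1$, which includes the exponential covariance. The theorems give the following orders for the minimax risk of averaging estimators.

| Locations and partition | Risk |
|---|---|
| Regular grid, split into $k$ shifted coarser grids | $1/m$ |
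| Uniform locations, allocated one by one at random | $1/(m\sqrt k)$ |
| Regular grid, allocated in cubic tiles of a fixed size exceeding $r$ | $1/(mk)$ |

The first row follows from Theorem 3.2(iii) and the maximum likelihood estimator of one subset, whose variance is $2\theta^2/m$. The second is Theorem 3.3. In the third, $N'\ge cn$ and $I^*_\theta\le n/2$, so Theorems 3.1(i) and 3.2(ii) apply.

In the first row each subset covers the domain evenly, yet all $k$ subsets together are worth only a constant multiple of one. Allocating small tiles restores the full rate, however the tiles are spread among the subsets.

## 5. Discussion

In the setting of Theorem 3.3, random division reduces the effective sample size for the covariance from $mk$ to about $m\sqrt k$. Changing the subset posteriors cannot prevent this loss, nor can changing the combination rule within the stated budgets. One must change the partition or communicate much more.

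Three questions remain open. We do not know whether a logarithmic loss is necessary when $\tau^2=0$ and $\nu\ge1$, and we make no claim about the cost of computing the weights in that case. We do not claim that (3) is sharp for $L>L_*$. Finally, the upper bounds assume known smoothness and zero mean.

# Supplementary Material

Put $\beta=\nu+d/2$ and $\alpha=2\beta/d$. Let $\mathbb H$ be the reproducing kernel Hilbert space of $K_\phi$ on $\mathbb R^d$. The spectral density is a constant multiple of $(\phi^2+|\omega|^2)^{-\beta}$. Hence the norm of $\mathbb H$ is equivalent to the Sobolev $H^\beta$ norm, uniformly over the relevant values of $\phi$.

## S1. Proof of Theorem 3.1

For symmetric $F$ let
$$S_F=\tfrac12\{y^T\Sigma_\theta^{-1}F\Sigma_\theta^{-1}y-\operatorname{tr}(\Sigma_\theta^{-1}F)\}.$$
This is the score of $N(0,\Sigma_\theta+tF)$ at $t=0$. It has mean zero and variance $\|F\|_\theta^2$. If $\bar R(\hat\theta)<\infty$, integration by parts in $\theta$ gives
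$$\int\mathbb E_\theta\big[(\hat\theta-\theta)\{S_{\dot\Sigma}+p'(\theta)/p(\theta)\}\big]p(\theta)\,d\theta=1,\tag{S1}$$
as in the van Trees inequality (Gill and Levit, 1995). Also $\int p'^2/p=4\pi^2<40$. If $S_{\dot\Sigma}$ can be replaced in (S1) by a centred variable of variance at most $V$, then Cauchy–Schwarz gives $\bar R\ge(40+V)^{-1}$.

**Part (i).** For hollow $R$, the marginal law of $y_j$ under $\Sigma_\theta+tR$ does not depend on $t$. Thus $\mathbb E_\theta(S_R\mid y_j)=0$. For an averaging estimator we may therefore replace $S_{\dot\Sigma}$ by $S_{\dot\Sigma-R}$, with $R$ the minimizer in (1).

If $\Sigma_\theta=\theta\Sigma_1$, the maximizer $A$ in (1) does not depend on $\theta$. Normalize it by $\operatorname{tr}(A\Sigma_1)=1$. Then $y^TAy$ is unbiased, with variance $2\operatorname{tr}(A\Sigma_\theta A\Sigma_\theta)=1/I^*_\theta$.

**Part (ii).** Replacing $S_{\dot\Sigma}$ in (S1) by its conditional mean given the transcript and seed proves the risk bound. Now fix the seed. By the triangle and Jensen inequalities, it suffices to show for $R=D^{1/2}WD^{1/2}$ that
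$$\mathbb E\{\mathbb E(S_R\mid T)^2\}\le2L\log2\,\max_j\|W_j\|_{\rm op}^2.\tag{S2}$$

Write $y=\eta+D^{1/2}\xi$ with independent $\eta\sim N(0,\Sigma_\theta-D)$ and $\xi\sim N(0,I)$. Put $\Xi=\xi^TW\xi/2$. Given $y$, the vector $\xi$ has mean $D^{1/2}\Sigma_\theta^{-1}y$ and covariance $I-D^{1/2}\Sigma_\theta^{-1}D^{1/2}$. Since $\operatorname{tr}W=0$, this gives $\mathbb E(\Xi\mid y)=S_R$. By Jensen's inequality, it is enough to bound the variance of $\mathbb E(\Xi\mid T,\eta)$ for each fixed $\eta$. We suppress $\eta$ from now on.

Each bit restricts only the data of its writer. Hence $T$ divides the space of $\xi=(\xi_1,\dots,\xi_k)$ into at most $2^L$ product sets. Given $T$, the $\xi_j$ are independent, with means $b_j$ and positive definite covariances $V_j$. Let $V$ be the block-diagonal matrix of the $V_j$.

Expand $\Xi$ around the conditional means. Because $W$ is hollow, the linear term and the terms $(\xi_i-b_i)^TW_{ij}(\xi_j-b_j)$, $i<j$, are conditionally uncorrelated. Therefore
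$$\operatorname{var}(\Xi\mid T)\ge\tfrac12\operatorname{tr}(WVWV)\ge\tfrac12\operatorname{tr}W^2+\operatorname{tr}(W^2\log V).$$
The second step applies $xx'\ge1+\log x+\log x'$ in an eigenbasis of $V$. We have $\operatorname{var}\Xi=\frac12\operatorname{tr}W^2$ and $\mathbb E(V_j+b_jb_j^T)=I$. It follows that
$$\operatorname{var}\mathbb E(\Xi\mid T)\le-\mathbb E\operatorname{tr}(W^2\log V)=\sum_j\mathbb E\operatorname{tr}(W_jW_j^T\Delta_j),$$
where $\Delta_j=V_j-I-\log V_j+b_jb_j^T\succeq0$.

The quantity $\frac12\sum_j\operatorname{tr}\Delta_j$ is the relative entropy of $N(b,V)$ with respect to $N(0,I)$. Gaussian laws maximize entropy for given first two moments. So this is at most the relative entropy of the conditional law of $\xi$, which is $-\log\mathbb P(T=t)$ on $\{T=t\}$. Its expectation is at most $L\log2$, and (S2) follows. ∎

## S2. Technical lemmas

We use two elementary facts. For a symmetric kernel $U\in\mathbb H\otimes\mathbb H$, let $[U]$ be the matrix with entries $U(s_a,s_b)$. Define $[K_\phi]$ likewise. The Frobenius norm of $[K_\phi]^{-1/2}[U][K_\phi]^{-1/2}$ is the norm of an orthogonal projection of $U$. Since $\Sigma_\theta\succeq[K_\phi]$,
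$$\|[U]\|_\theta\le\|U\|_{\mathbb H\otimes\mathbb H}\le C\|U\|_{H^{2\beta}(\mathbb R^{2d})}.\tag{S3}$$

Next, fix $\varphi\in C_c^\infty$ and let $\delta\le1$. If the functions $\varphi((\cdot-t_a)/\delta)$ have disjoint supports, then
$$\Big\|\sum_ax_a\varphi\big((\cdot-t_a)/\delta\big)\Big\|_{\mathbb H}^2\le C\delta^{-2\nu}\sum_ax_a^2.\tag{S4}$$
Indeed, the squared $H^t$ norm is at most $C\delta^{d-2t}\sum x_a^2$ for integer $t\ge0$, and Sobolev norms are log-convex in $t$.

The first lemma is a smooth atomic decomposition in the manner of Frazier and Jawerth (1985). What matters here is that every atom vanishes on the diagonal.

**Lemma S.1.** *Let $U=\partial_\theta\{\theta K_{\phi(\theta)}\}$. On $\mathcal D^2$,*
$$U(s-s')=U_0(s,s')+\sum_{\text{boxes }\mathsf b}U_{\mathsf b}(s,s'),$$
*with symmetric terms. If $\mathsf b$ has level $l$, then $U_{\mathsf b}$ is supported in $\mathsf b\times\mathsf b$, vanishes for $s=s'$, and is bounded by $C2^{-2\nu l}$. For every finite family $\mathcal A$ of boxes,*
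$$\Big\|U_0+\sum_{\mathsf b\in\mathcal A}U_{\mathsf b}\Big\|_{H^{2\beta}}^2\le C(1+|\mathcal A|).$$
*If $d\le3$ and $\phi,\phi'$ lie in the range of $\phi(\cdot)$, then $(K_\phi-K_{\phi'})(s-s')$ agrees on $\mathcal D^2$ with a symmetric kernel of $H^{2\beta}$ norm at most $C$.*

*Proof.* Let $G(x)=|x|^{2\nu}$ for noninteger $\nu$, and $G(x)=|x|^{2\nu}\log|x|$ for integer $\nu$. The series for $\mathcal K_\nu$ gives $K_\phi=A_\phi+GB_\phi$. Here $A_\phi$ and $B_\phi$ are even in $x$ and smooth in $(\phi,x)$, and $B_\phi(0)$ does not depend on $\phi$. Thus $U=A+GB$ with $A,B$ smooth and even, uniformly in $\theta$.

Take a smooth radial $\chi$ equal to one near zero and to zero for $|x|\ge1$. Put $\Lambda=(1-\chi)\log|x|$ and
$$g(x)=\begin{cases}|x|^{2\nu}\{\chi(x)-\chi(2x)\},&\nu\notin\mathbb N,\\|x|^{2\nu}\{\Lambda(2x)-\Lambda(x)-\log2\},&\nu\in\mathbb N.\end{cases}$$
In both cases $g$ is smooth, even and supported in the unit ball, and $g(0)=0$. Telescoping gives
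$$G(x)=\{1-\chi(x)\}G(x)+\sum_{l\ge0}2^{-2\nu l}g(2^lx).$$

Choose a smooth $\zeta$ supported in $[-1,1]^d$ with $\sum_z\zeta(\cdot-z)=1$. For the box with indices $(l,z)$ define
$$U_{\mathsf b}(s,s')=2^{-2\nu l}\,g(2^l(s-s'))\,B(s-s')\,\zeta(2^{l-1}(s+s')-z).$$
Let $U_0$ be $\{A+(1-\chi)GB\}(s-s')$ times a symmetric, compactly supported smooth cutoff equal to one on $\mathcal D^2$. It remains to prove the norm bounds.

Let $a_l$ be the number of level-$l$ boxes in $\mathcal A$, and let $F_l$ be the sum of their atoms. The derivatives of $F_l$ of order $t$ are bounded by $C2^{(t-2\nu)l}$. Its support has volume at most $Ca_l2^{-2dl}$. Hence
$$\|F_l\|_{H^t}\le C_t\,a_l^{1/2}2^{(t-2\beta)l}$$
for integer $t\ge0$, and by log-convexity for real $t\ge0$. For $l\le l'$,
$$|\langle F_l,F_{l'}\rangle_{H^{2\beta}}|\le\|F_l\|_{H^{2\beta+1}}\|F_{l'}\|_{H^{2\beta-1}}\le C2^{l-l'}(a_la_{l'})^{1/2}.$$
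Summing over $l,l'$ gives at most $C\sum_la_l$.

For $K_\phi-K_{\phi'}$ the function $B$ is even and vanishes at zero. The bounds on the level-$l$ atoms and their derivatives then gain a factor $4^{-l}$. The sum over all boxes has norm at most $C\sum_l2^{ld/2}4^{-l}$, which is finite for $d\le3$. ∎

Call a location *$\delta$-isolated* if all other locations are at distance greater than $\delta$ from it.

**Lemma S.2.** *Let $\delta\le1$, and let $\mathcal A$ be a finite family containing all boxes of level at most $l_*\ge0$. Suppose that every box outside $\mathcal A$ contains at most $n_0$ locations and at most one from each subset. Suppose also that whenever such a box contains two or more locations, all of them are $\delta$-isolated. Then every $L$-bit protocol satisfies*
$$I_\theta(T)\le C\{|\mathcal A|+Ln_0(2^{l_*}\delta)^{-4\nu}\}.$$

*Proof.* Let $F=[U_0+\sum_{\mathcal A}U_{\mathsf b}]$ and $R=\dot\Sigma_\theta-F$. Lemma S.1 and (S3) give $\|F\|_\theta^2\le C|\mathcal A|$. The matrix $R$ is hollow, and its rows and columns at non-isolated locations vanish.

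Consider the contribution of level $l>l_*$ to the block row $R_j$. It has at most $Cn_0$ nonzero entries per row and $C$ per column, each bounded by $C2^{-2\nu l}$. Schur's test and summation over $l$ give $\|R_j\|_{\rm op}\le Cn_0^{1/2}2^{-2\nu l_*}$.

Take $\varphi$ supported in the ball of radius $1/2$ with $\varphi(0)=1$. For $x\in\mathbb R^n$ let $f=\sum'x_a\varphi((\cdot-s_a)/\delta)$, where the prime restricts the sum to isolated locations. By the reproducing property and (S4),
$$\Big(\sum\nolimits'x_a^2\Big)^2=\Big(\sum_ax_af(s_a)\Big)^2\le x^T[K_\phi]x\cdot C\delta^{-2\nu}\sum\nolimits'x_a^2.$$
Thus $\Sigma_\theta\succeq D$, where $D$ is diagonal with entries $c\delta^{2\nu}$ at isolated locations and zero elsewhere. Apply Theorem 3.1(ii) with $W=R/(c\delta^{2\nu})$. ∎

A *contrast* in a cube $Q$ is a finite sum $\sum_ax_aK_\phi(\cdot-t_a)$ with $t_a\in Q$ and $\sum_ax_ap(t_a)=0$ for all $p\in\mathcal P$. Let $P_Q$ be the orthogonal projection of $\mathbb H$ onto the closed span of these contrasts. Let $|f|_Q$ be the Sobolev–Slobodeckij seminorm of order $\beta$ on $Q$.

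**Lemma S.3.** *If $Q$ has side $h\le1$ and $f\in\mathbb H$, then*
$$\min_{p\in\mathcal P}\sup_Q|f-p|\le Ch^\nu|f|_Q,\qquad\|P_Qf\|_{\mathbb H}\le C|f|_Q.$$
*For cubes with disjoint interiors, $\sum_Q|f|_Q^2\le C\|f\|_{\mathbb H}^2$.*

*Proof.* On the unit cube, the Bramble–Hilbert lemma (Dupont and Scott, 1980) gives $p\in\mathcal P$ with $\|f-p\|_{H^\beta(Q)}\le C|f|_Q$. Extend $f-p$ boundedly to $H^\beta(\mathbb R^d)$, apply the Sobolev embedding, and rescale. This gives $g$ equal to $f-p$ on $Q$, with $\|g\|_{\mathbb H}\le C|f|_Q$ and $\sup|g|\le Ch^\nu|f|_Q$. Since $P_Qf=P_Qg$, the two inequalities follow. The last assertion holds because the squared seminorm is an integral of a nonnegative function over $Q$ or $Q\times Q$. ∎

## S3. Proof of Theorem 3.2

**(i)** Let $\mathcal A$ be the $N$ boxes that contain two locations of one subset. The atoms outside $\mathcal A$ sum to a hollow matrix. Apply (1), (S3) and Lemma S.1.

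**(ii)** Here $I^*_\theta=I^*_1/\theta^2$. Let $F=\dot\Sigma_1-R$ attain the minimum in (1), and put $K_a=K_\phi(\cdot-s_a)$. Let $X$ be the self-adjoint operator on $\mathbb H$, supported on the span of the $K_a$, with $\langle K_a,XK_b\rangle=F_{ab}$. Its Hilbert–Schmidt norm satisfies $\|X\|_{\rm HS}^2=2I^*_1$, and
$$\langle e,Xe'\rangle=\langle e,e'\rangle\quad\text{if }e,e'\text{ lie in the span of the }K_a\text{ of one subset}.\tag{S5}$$
For cubes with disjoint interiors, Lemma S.3 gives $\sum_QP_Q\preceq CI$. Hence
$$\sum_Q\|P_QXP_Q\|_{\rm HS}^2\le\sum_Q\|P_QX\|_{\rm HS}^2\le CI^*_1.\tag{S6}$$
If $Q$ contains $r+1$ locations of one subset, they support a nonzero contrast. Then (S5) gives $\|P_QXP_Q\|_{\rm HS}\ge1$, and the claim follows.

**(iii)** Choose $2^{l_*}\asymp m^{1/d}$ so that boxes of higher level have diameter below $c_0m^{-1/d}$. Then $N\le Cm$. Lemma S.2 applies to the family of boxes of level at most $l_*$, with $n_0=k$ and $\delta=c_0n^{-1/d}/2$. Theorem 3.1 gives both bounds. ∎

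## S4. Lower bounds in Theorems 3.3 and 3.4, and Corollary 3.5

Fix $u\in[1,\sqrt k]$ and put $M=J(n/u)$. Let $l_*$ be the least integer with $2^{l_*d}\ge M$. Note that $km^2\le(n/u)^2$.

**No nugget.** Set $\delta^{-d}=Mu^2\log(eu)$. Let $\mathcal A$ consist of the boxes that

1. have level at most $l_*$, or
2. contain two locations of one subset, or
3. contain more than $u+1$ locations, or
4. contain at least two locations, one of which is not $\delta$-isolated.

There are at most $CM$ boxes of type 1. By counting pairs and using Markov's inequality, a box of level $l$ is of type 2 or 3 with probability at most
$$C(km^2+n^2/u^2)2^{-2ld}\le CM^22^{-2ld}.$$
The expected number of such boxes above level $l_*$ is at most $CM^2\sum_{l>l_*}2^{-ld}\le CM$.

A level-$l$ box of type 4 contains a location whose nearest neighbour is within $\min(\delta,C2^{-l})$. The expected number of these boxes above level $l_*$ is at most
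$$C\sum_{l>l_*}n^2\min(\delta^d,2^{-ld})\le Cn^2\delta^d\log(eu)=CM.$$

Thus $\mathbb EN\le\mathbb E|\mathcal A|\le CM$. Theorem 3.2(i) and Lemma S.2 with $n_0=u+1$ give
$$\mathbb E\sup_\theta I^*_\theta\le CM,\qquad\mathbb E\sup_\theta I_\theta(T)\le C\big[M+Lu\{u^2\log(eu)\}^{4\nu/d}\big].\tag{S7}$$

**Positive nugget.** Now $M^\alpha=n/u$. Write $\dot\Sigma_\theta=F_1+F_2+R$. Here $F_1$ collects $U_0$ and the atoms of level at most $l_*$, while $F_2$ and $R$ are the block-diagonal and hollow parts of the rest. Then $\|F_1\|_\theta^2\le CM$.

The entries of $F_2+R$ are bounded by $CM^{1-\alpha}$. They vanish on the diagonal and at distances above $CM^{-1/d}$. Since $\Sigma_\theta\succeq\tau^2I$,
$$\mathbb E\sup_\theta\|F_2\|_\theta^2\le C(km^2/M)M^{2-2\alpha}\le CM.$$
Hence again $\mathbb E\sup_\theta I^*_\theta\le CM$.

Under A.4 we have $m/M\ge\log n$. By Chernoff's bound and a union bound, with probability at least $3/4$ every subset has at most $Cm/M$ locations in every box of level $l_*$. On this event Schur's test gives
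$$\|R_j\|_{\rm op}^2\le CM^{2-2\alpha}(n/M)(m/M)=Cu^2/k.$$
Apply Markov's inequality to $F_2$, and Theorem 3.1(ii) with $D=\tau^2I$. With probability at least $1/2$ we obtain $\sup_\theta I_\theta(T)\le C(M+Lu^2/k)$.

**Conclusion.** In both cases, apply the risk bounds of Theorem 3.1 given the locations and average, using Jensen's inequality or the event just described. This gives (3) and $\mathcal R_{\rm avg}\ge c/M$. Taking $u=\sqrt k$ proves the lower bounds in Theorem 3.3. Taking $u$ to be a large constant depending on $C_1$ proves the last assertion of Theorem 3.4. ∎

**Proof of Corollary 3.5.** For large $m$, (S7) bounds the Fisher information of the locations, seed and transcript by $Cm\sqrt k$. Put $\varepsilon=3C_1n^{-1/2}$. The total variation distance between their laws at $\theta$ and $\theta+\varepsilon$ is at most $\varepsilon(Cm\sqrt k)^{1/2}\le CC_1k^{-1/4}$. This is at most $1/2$ for $k\ge k_0$.

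Let $e_m(\theta)$ be the probability in the corollary. The two intervals of radius $C_1n^{-1/2}$ are disjoint, so $e_m(\theta)+e_m(\theta+\varepsilon)\ge1/2$. Integration gives $\liminf_m\int_1^2e_m\ge1/4$. By Fatou's lemma, this contradicts $\limsup_me_m(\theta)\le1/10$ for every $\theta$. ∎

## S5. Upper bounds in Theorem 3.3

We take $\phi$ constant in Sections S5.1 and S5.2.

### S5.1 The explicit estimator

Let $h=M^{-1/d}$ and $Z_z=\int w\psi_z$. The spectral representation gives
$$v=c\int|\hat\psi(\omega)|^2(\phi^2+|\omega|^2/h^2)^{-\beta}d\omega\ge ch^{2\beta}.$$
Lemma S.3 gives $\sum_z(\int f\psi_z)^2\le Ch^{2\beta}\|f\|_{\mathbb H}^2$. So the covariance matrix of $(Z_z)$ has operator norm at most $Ch^{2\beta}$. Therefore $Mv\asymp h^{2\nu}$, and $\sum_zZ_z^2/(Mv)$ has mean $\theta$ and variance at most $C/M$. This variable equals $\mathbb E(\hat\theta\mid w)$, because $\int\psi=0$.

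Given $w$, the observations $(s_a,y(s_a))$ are i.i.d. Let $\Psi$ be the summand $\kappa\rho$ in (2), and let $\Psi_1$ be its conditional mean given $w$ and its first observation. Hoeffding's variance formula for U-statistics gives
$$\mathbb E(\hat\theta-\theta)^2\le\frac CM+Ch^{-4\nu}\Big(\frac{\mathbb E\Psi_1^2}{n}+\frac{\mathbb E\Psi^2}{km^2}\Big).\tag{S8}$$

If $\tau^2>0$, then $\mathbb E\Psi^2\le C\iint\kappa^2=CM$. Also $\Psi_1=y(s)\sum_z\psi_z(s)Z_z$, so $\mathbb E\Psi_1^2\le Ch^{2\nu}$. The right side of (S8) is at most
$$C\{M^{-1}+M^{\alpha-1}/n+M^{2\alpha-1}/(km^2)\}\le C/M,$$
because $M^\alpha\asymp m\sqrt k\le n$.

If $\tau^2=0$ and $\nu<1$, then $\mathbb E\{w(s)-w(s')\}^4\le Ch^{4\nu}$ on the support of $\kappa$. Moreover $\int|\kappa(s,s')|\,ds'\le C$. Hence $\mathbb E\Psi^2\le CMh^{4\nu}$ and $\mathbb E\Psi_1^2\le Ch^{4\nu}$. The right side of (S8) is at most $C\{M^{-1}+n^{-1}+M/(km^2)\}\le C/M$, because $M\asymp m\sqrt k$.

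### S5.2 Arbitrary smoothness without a nugget

We use the leverage-score method from kernel quadrature and sampling recovery (Bach, 2017; Krieg and Ullrich, 2021). It rests on the following dimension-free inequality (Oliveira, 2010, Lemma 1). Let $Z_1,\dots,Z_{k'}$ be i.i.d. in a separable Hilbert space, with $\|Z_1\|^2\le\Lambda$ and $\|\mathbb EZ_1\otimes Z_1\|_{\rm op}\le1$. Then, for an absolute constant $c$,
$$\mathbb P\Big(\Big\|\frac1{k'}\sum_jZ_j\otimes Z_j-\mathbb EZ_1\otimes Z_1\Big\|_{\rm op}>\frac12\Big)\le4k'^2e^{-ck'/\Lambda}.\tag{S9}$$

By Theorem 3.1(i), it suffices to prove $\mathbb E(1/I^*_1)\le C\log(ek)/(m\sqrt k)$. Equation (S5) gives $2I^*_1\ge m$, so we may assume that $k$ is large. Divide $\mathcal D$ into $\lfloor m^{1/d}\rfloor^d$ cubes of side $h$. We claim that for each such cube $Q$,
$$\mathbb P\big(\|P_QXP_Q\|_{\rm HS}^2<c\sqrt k/\log k\big)\le C/k.\tag{S10}$$
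Given (S10), Markov's inequality shows that, outside an event of probability $C/k$, at least half of the cubes satisfy the reverse inequality. Then (S6) gives $I^*_1\ge cm\sqrt k/\log k$. The exceptional event contributes at most $C/(km)$ to $\mathbb E(1/I^*_1)$. It remains to prove (S10).

**Step 1: random contrasts.** Let $p_1,\dots,p_r$ be an orthonormal basis of $\mathcal P$ under the uniform law on $Q$. These functions are bounded on $Q$ by $C$. For $t=(t_0,\dots,t_r)\in Q^{r+1}$, define the contrast $e_t$ by
$$\langle e_t,f\rangle=\frac{h^{-\nu}}{\sqrt{(r+1)!}}\det\big[f(t_a),p_1(t_a),\dots,p_r(t_a)\big]_{a=0}^r.$$
Put $\Gamma=\mathbb E\,e_t\otimes e_t$ for uniform $t$. Andréief's identity says that the expected squared determinant is $(r+1)!$ times the Gram determinant. Thus
$$\langle f,\Gamma f\rangle=h^{-2\nu-d}\min_{p\in\mathcal P}\int_Q(f-p)^2.$$

**Step 2: spectral bounds.** Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\Gamma$. For all $t$ and $\lambda>0$,
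$$\|e_t\|\le C,\qquad\langle e_t,(\Gamma+\lambda)^{-1}e_t\rangle\le C\lambda^{-1/\alpha},\qquad\mu_i\ge ci^{-\alpha}.\tag{S11}$$
To see this, note that $\langle e_t,f\rangle^2\le Ch^{-2\nu}\sup_Q(f-p)^2$ for every $p\in\mathcal P$. Lemma S.3 gives the first bound, and hence the second for $\lambda>1$.

For $\lambda\le1$, put $x=\lambda^{1/(2\beta)}$ and let $p$ be the $L_2(Q)$ projection of $f$ onto $\mathcal P$. On each subcube of side $xh$, the function $f-p$ is within $C(xh)^\nu\|f\|$ of an element of $\mathcal P$. The supremum and root mean square norms on a cube are equivalent on $\mathcal P$. Therefore
$$\sup_Q(f-p)^2\le C(xh)^{-d}\int_Q(f-p)^2+C(xh)^{2\nu}\|f\|^2.$$
So $\langle e_t,f\rangle^2\le Cx^{-d}\langle f,(\Gamma+\lambda)f\rangle$, which is the second bound.

For the third, let $1/x$ be an integer and place copies of $\psi$ on the $x^{-d}$ subcubes of side $xh$. On their span, (S4) gives $\langle f,\Gamma f\rangle\ge cx^{2\beta}\|f\|^2$. Apply the min–max principle.

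**Step 3: leverage of a pair of contrasts.** Fix $\lambda\le1$. Consider the space of operators $V=aI+Y$, with $a\in\mathbb R$ and $Y$ Hilbert–Schmidt. For independent uniform $t,t'$ put
$$\Phi(V)=\langle e_t,Ve_{t'}\rangle,\qquad q(V)=\mathbb E\Phi(V)^2+\lambda^2\|Y\|_{\rm HS}^2.$$
In a full eigenbasis of $\Gamma$, including any zero eigenvalues, $\mathbb E\Phi(V)^2=\sum_{i,i'}\mu_i\mu_{i'}V_{ii'}^2$. The minimizer of $q$ subject to $a=1$ is therefore $V_*=\lambda^2(\Gamma^2+\lambda^2)^{-1}$, and
$$q(V_*)=\lambda^2\sum_i\frac{\mu_i^2}{\mu_i^2+\lambda^2}\ge c\lambda^{2-1/\alpha}.\tag{S12}$$
Thus $q^{1/2}$ is a Hilbert norm, in which $V_*$ is orthogonal to the Hilbert–Schmidt operators.

We bound the squared norm of the functional $\Phi$ on these two parts. Since $0\preceq V_*\preceq2\lambda(\Gamma+\lambda)^{-1}$, (S11) and (S12) give $\Phi(V_*)^2/q(V_*)\le C\lambda^{-1/\alpha}$. On the Hilbert–Schmidt part the squared norm is
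$$\sum_{i,i'}\frac{e_{t,i}^2\,e_{t',i'}^2}{\mu_i\mu_{i'}+\lambda^2}.$$

By (S11), $\sum_{i:\mu_i\le\mu}e_{t,i}^2\le C\mu^{1-1/\alpha}$ for every $\mu>0$. If $\mu_i\le\lambda^2$, the sum over $i'$ of $e_{t',i'}^2/(\mu_i\mu_{i'}+\lambda^2)$ is at most $C\lambda^{-2}$. If $\mu/2<\mu_i\le\mu$, it is at most $C\mu^{-1}(\lambda^2/\mu)^{-1/\alpha}$. Each such group of indices $i$ therefore contributes at most $C\lambda^{-2/\alpha}$. As $\mu_1\le C$, at most $C\log(e/\lambda)$ groups are needed. Hence, for all $t,t'$ and $V$,
$$\Phi(V)^2\le\Lambda\,q(V),\qquad\Lambda=C\lambda^{-2/\alpha}\log(e/\lambda).$$

**Step 4: sampling.** The cube $Q$ has volume at least $1/m$, and $m\ge2r+2$. So each subset has at least $2r+2$ locations in $Q$ with probability at least a constant $p_0>0$. By Chebyshev's inequality, at least $k'=\lceil p_0k/2\rceil$ subsets do so, except with probability $C/k$.

Condition on which indices fall in $Q$. The first $2r+2$ locations of the first $k'$ such subsets give independent uniform pairs $(t_j,t_j')$. These define i.i.d. copies $\Phi_j$ of $\Phi$.

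Choose $\lambda^{-1/\alpha}=c_2\sqrt k/\log k$ with a small constant $c_2$. For large $k$ we have $\lambda\le1$ and $\Lambda\le Cc_2^2k/\log k$. Apply (S9) to the representers of the $\Phi_j$ in the norm $q^{1/2}$. Except with probability $C/k$,
$$\frac1{k'}\sum_j\Phi_j(V)^2+\lambda^2\|Y\|_{\rm HS}^2\ge\tfrac12q(V)\quad\text{for all }V=aI+Y.$$
Take $V=I-P_QXP_Q$. Each pair of contrasts belongs to one subset, so (S5) gives $\Phi_j(V)=0$ for all $j$. Therefore $\lambda^2\|P_QXP_Q\|_{\rm HS}^2\ge q(V_*)/2$. Now (S12) proves (S10).

### S5.3 Nonconstant range and finite messages

Let $d\le3$, and construct either estimator with the fixed range $\phi_0=\phi(1)$. Given the locations, it is a quadratic form $y^TAy$. Let $\Sigma$ and $\Sigma'$ be the covariances at $(\theta,\phi_0)$ and $(\theta,\phi(\theta))$. Comparison of spectral densities gives $\Sigma'\preceq C\Sigma$, so the conditional variance grows by at most a constant factor. By (S3) and the last part of Lemma S.1, the change in the conditional mean satisfies
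$$|\operatorname{tr}\{A(\Sigma'-\Sigma)\}|^2\le C\operatorname{tr}(A\Sigma A\Sigma).$$
The mean squared error thus grows by at most a constant factor. This completes the upper bound on $\mathcal R_{\rm avg}$.

Finally, write the estimator as a sum of $k$ subset terms. Each subset sends its term modulo 4, rounded down to a multiple of $n^{-2}$, using $\lceil2\log_2(2n)\rceil$ bits. Let $\tilde\theta\in[0,4)$ be the sum of the messages modulo 4. If $|\hat\theta-\theta|<1/2$, then $|\tilde\theta-\hat\theta|\le1/n$. Otherwise $|\tilde\theta-\theta|\le3\le6|\hat\theta-\theta|$. In both cases $|\tilde\theta-\theta|\le6|\hat\theta-\theta|+1/n$, which proves the upper bound on $\mathcal R_L$. ∎
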